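\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=15.5cm,textheight=23cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\val}{\operatorname{val}}

\title{Local search can be almost exhaustive\\ in problems of almost bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what fraction of its search space a strictly improving local search can visit when there are $n$ Boolean variables and the constraint graph has small treewidth.
Allowing any improving flip at each step, and constraints of any arity, we show that the least treewidth at which an ascent can visit half of all states is $\Theta(\alpha(n))$, where $\alpha$ is the inverse Ackermann function.
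At any fixed treewidth the fraction visited tends to zero, but it can do so very slowly: pathwidth 6 allows ascents of length $\Omega(2^n/n^{1.45})$, and a larger constant allows ascents through $2^n/\log^* n$ states.
By contrast, we prove that constraint graphs of bounded degree, which include the earlier chains of gadgets, allow only an exponentially small fraction.
\end{abstract}

\section{Introduction}

Local search is used in place of exhaustive search in the hope that it will examine only a small part of the search space.
If each step strictly improves the objective then no state is examined twice, but this alone does not stop the search from examining every state once.
We are interested in how much structure a problem needs before it guarantees anything better.

We work with Boolean variables, and a step changes the value of one variable.
We call the objective the fitness, following the use of local search as a model of evolution that goes back to Wright~\cite{Wright}.
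In that setting, Kaznatcheev~\cite{K19} has argued that the time needed to reach a local peak is itself a limit on adaptation.
Our question is the extreme form of this concern.
How simple can the interactions between genes be if a population, improving at every mutation, is to pass through most of the possible genotypes?

\subsection{Soft constraints, ascents and coverage}

Let $V$ be a set of $n$ variables.
A \emph{state} is an element of $\{0,1\}^V$.
A \emph{soft constraint} is a real-valued function of some of the variables.
These variables form its \emph{scope}, and their number is its \emph{arity}.
A \emph{landscape} is a fitness function $f$ given as a sum of soft constraints, that is, an instance of the valued constraint satisfaction problem.
Its \emph{constraint graph} joins two variables whenever some scope contains both.
The treewidth and pathwidth of a landscape are those of this graph.
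We do not restrict the values of the constraints, and their arity is limited only by the width.

The \emph{gain} $g_v(x)$ is the absolute change in fitness when variable $v$ is flipped in state $x$.
It depends only on the values of the neighbours of $v$.
An \emph{ascent} is a sequence of states in which each step flips one variable and strictly increases the fitness.
Any ascent can be continued to a local peak, so we do not insist that it ends at one.
The \emph{coverage} of an ascent is its number of states divided by $2^n$.

\subsection{Bounded treewidth and long ascents}

Landscapes of bounded treewidth can be optimised in polynomial time by dynamic programming~\cite{BB}, yet they can have very long ascents.
Kaznatcheev, Cohen and Jeavons~\cite{KCJ} showed that ascents are at most quadratic at treewidth 1 and can be exponential at treewidth 2.
Cohen, Cooper, Kaznatcheev and Wallace~\cite{CCKW} proved that the recursively defined long-path landscapes of~\cite{HGD,K19} need dense constraint graphs, and replaced them by a counter of treewidth 7 with an exponential \emph{steepest} ascent.
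Exponential steepest ascents are now known at pathwidth 2~\cite{KVA,vM}, and at pathwidth 3 every ascent from a given state can be exponential~\cite{KV}.
Exponential ascents also occur at treedepth 3~\cite{CJKMV}.

Each of these sparse constructions spends at least four variables to double the length of the ascent, so its coverage is exponentially small.
Constant coverage is achieved by the Klee--Minty cube~\cite{KM}, and by the snake-in-the-box landscapes of Kaznatcheev~\cite{K26} when the snake occupies all but a bounded number of the variables.
Both use constraints on all, or nearly all, of the variables.
The comparison of dense and sparse landscapes in~\cite{CCKW} thus suggests a question that we have not found in the literature: is exponentially small coverage the necessary price of small treewidth?

\subsection{Summary}

We show that it is not, and we determine the treewidth needed for coverage $1/r$ up to a constant factor.
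As in~\cite{CLRS}, define functions on the positive integers by
\[
A_0(x)=x+1,\qquad A_{i+1}(x)=A_i^{(x+1)}(x),
\]
where the superscript denotes iteration.
They increase with both $i$ and $x$.
We have $A_2(x)=2^{x+1}(x+1)-1$, and $A_3(x)$ exceeds a tower of $x$ twos.
The inverse Ackermann functions are
\[
\alpha(n,r)=\min\{i\ge1 : A_i(r)\ge n\},\qquad \alpha(n)=\alpha(n,1).
\]
For an integer $r\ge2$, let $k(n,r)$ be the least treewidth of a landscape on $n$ Boolean variables that has an ascent of coverage at least $1/r$.
Our main result, Theorem~\ref{thm:main}, is that
\[
\frac{\alpha(n,r)-16}{10}\ \le\ k(n,r)\ \le\ 20\,\alpha(n,r)+153 .
\]
Every fixed coverage strictly between 0 and 1 likewise needs, and is achieved at, treewidth $\Theta(\alpha(n))$.
These results concern the longest ascent in a landscape: the ascents that we construct need not be steepest.

Section~\ref{sec:earlier} explains why the earlier designs cannot give such a result.
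Section~\ref{sec:upper} contains the construction and Section~\ref{sec:lower} the lower bound, with three of its lemmas proved in the appendix.

\section{Earlier constructions of long ascents}
\label{sec:earlier}

\subsection{Recursive constructions}

Giving each state its position in the reflected Gray code as its fitness yields an ascent of coverage 1, the one followed in the Klee--Minty cube.
An elementary argument shows that no such ascent is possible in a sparse landscape.

\begin{prop}
\label{prop:all}
A landscape with an ascent of coverage 1 has a constraint whose scope is $V$, and so has treewidth $n-1$.
\end{prop}

\begin{proof}
Write $|x|$ for the number of ones in $x$, and pair the states of the ascent as first with second, third with fourth, and so on.
The parity of $|x|$ alternates along the ascent, so all pairs contribute to $\sum_x(-1)^{|x|}f(x)$ with the same strict sign.
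But a constraint whose scope omits a variable contributes zero to this sum.
\end{proof}

Counters in the bit-probe model show a similar divide.
There, using every string forces some increment to read linearly many bits~\cite{Raskin}, whereas logarithmically many reads suffice if a small fraction of the strings may be omitted~\cite{Bose,CDKS}.
Those counters do not have to increase a fitness function.

\subsection{Chains of gadgets}

The landscapes of~\cite{KCJ,CCKW,KVA,KV} are chains of gadgets of fixed size, so their constraint graphs have bounded degree.
The next lemma, which we use again in Section~\ref{sec:lower}, limits what such graphs can do.
A \emph{subcube} is the set of states obtained by fixing some variables and leaving the others \emph{free}.

\begin{lem}
\label{lem:chain}
Let $Q$ be a subcube whose set $J$ of free variables is independent in the constraint graph, so that each $v\in J$ has a constant gain $\gamma_v$ on $Q$.
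Let $Z\subseteq Q$ be a set of states of an ascent.
If, between the first and last states of $Z$, every flip of a variable $v\in J$ gains at least $\gamma_v$, then $|Z|\le|J|+1$.
\end{lem}

\begin{proof}
Let $x$ precede $x'$ in $Z$, and let them differ on $D\subseteq J$.
Since $f$ is affine on $Q$, we have $f(x')-f(x)=\sum_{v\in D}\pm\gamma_v$.
The ascent flips every variable of $D$ on its way from $x$ to $x'$, so also $f(x')-f(x)\ge\sum_{v\in D}\gamma_v$.
Hence every $v\in D$ with $\gamma_v>0$ has moved from its worse value on $Q$ to its better one.
There is at least one such $v$, because $f(x')>f(x)$.
So the number of variables of $J$ at their strictly better value increases along $Z$.
\end{proof}

\begin{prop}
\label{prop:degree}
If the constraint graph has maximum degree $\Delta$, then every ascent has coverage at most $(n+1)(1-2^{-\Delta-1})^{n/(\Delta^2+1)}$.
\end{prop}

\begin{proof}
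Greedily choose a set $I$ of at least $n/(\Delta^2+1)$ variables at pairwise distance at least 3.
Let $J(x)$ consist of those $v\in I$ for which $g_v(x)$ is the minimum of $g_v$ over all states.
Flipping a variable of $I$ does not change $J(x)$.
The states are therefore partitioned into subcubes, the one containing $x$ having free set $J(x)$.
By Lemma~\ref{lem:chain}, the ascent has at most $n+1$ states in each.
So its coverage is at most $(n+1)\,\mathbb E[2^{-|J(x)|}]$ for a uniformly random $x$.
The events $v\in J(x)$ are independent and each has probability at least $2^{-\Delta}$, which gives the bound.
\end{proof}

Our construction must therefore omit some states, and it must use variables of high degree.

\section{Almost exhaustive local search with small treewidth}
\label{sec:upper}

Like the landscape of~\cite{CCKW}, ours is a counter.
The difference is that almost none of its variables will be reserved for carrying.
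When a high digit is incremented, the lower digits have finished their count, and their variables can be borrowed.
We develop this idea in stages.

\subsection{Stage 1: Counting with a borrowed workspace}

We distinguish two \emph{phase} variables and a possibly empty set $E$ of \emph{gate} variables.
An \emph{address} is any set of other variables.
A set of variables is \emph{on} in a state if all of them have value 1.
For an address $\Gamma$ and a phase $\phi\in\{0,1\}^2$, let $[\Gamma,\phi]$ be the state in which $E\cup\Gamma$ is on, the phase variables read $\phi$, and every other variable is 0.

\begin{defn}
A \emph{counter with address $\Gamma$} is a landscape $f$ together with an ascent $P$ from $[\Gamma,00]$ to $[\Gamma,10]$.
\end{defn}

We extend a counter by a group $Y$ of new variables, read as one digit.
To increment this digit we copy it into a workspace $W$ of old variables.
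A single change of phase then transfers the large weights from $Y$ to $W$, after which $Y$ can be overwritten by steps of small gain.
Using a few variables to select an affine function that sweeps many others up or down is a device from~\cite{CJKMV,K26}.

\begin{lem}
\label{lem:extend}
Let $(f,P)$ be a counter on $V$ with address $\Gamma$.
Let $\Gamma'\subseteq V$ be an address with $\Gamma\not\subseteq\Gamma'$, and let $z\in\Gamma'\setminus\Gamma$.
Let $H$ consist of $E\cup\Gamma\cup\Gamma'$ and the phase variables, and let $W\subseteq V\setminus H$.
Suppose that
\begin{enumerate}
\item[(a)] $E\cup(\Gamma\cap\Gamma')\cup\{z\}$ is not on in any state of $P$;
\item[(b)] $f$ is affine in $W$ whenever the other variables are fixed with $E$ on.
\end{enumerate}
Let $Y$ be a set of new variables with $1\le|Y|\le|W|$.
By adding constraints whose scopes lie in the sets $H\cup\{v\}$, for $v\in W\cup Y$, we can obtain a counter $(f',P')$ on $V\cup Y$ with address $\Gamma'$.
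The ascent $P'$ contains all of $P\times\{0,1\}^Y$, and its other states are zero outside $H\cup W\cup Y$.
In particular, the coverage does not decrease.
\end{lem}

\begin{proof}
After a positive affine change of scale, which we undo at the end, we may assume that $0\le f\le1$ on $P$.
Shrink $W$ so that $|W|=|Y|=m$.
We write $w$ and $y$ for assignments to $W$ and $Y$, and $\val$ for the value of an assignment as a binary number.
Choose addresses
\[
\Gamma=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_s=\Gamma\cup\Gamma'\supset\Lambda_{s+1}\supset\dots\supset\Lambda_t=\Gamma',
\]
each differing from the last in one variable, with $\Lambda_1=\Gamma\cup\{z\}$.
They are distinct, and $1\le s<t$.
Put $M=6(t+m+1)$.

Let the \emph{mode} $(\Lambda_i,\phi)$ be the restriction of $[\Lambda_i,\phi]$ to $H$.
We attach an affine function $\lambda_\eta$ to each mode $\eta$ in the following table.
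\[
\begin{array}{ll|l}
\text{mode }\eta & & \lambda_\eta(w,y)\\ \hline
(\Lambda_i,10) & 1\le i\le s & M\val(y)+1+i+|w|\\
(\Lambda_s,11) & & M\val(w)+M/3-|y|\\
(\Lambda_s,01) & & M\val(w)+M/2+|y|\\
(\Lambda_i,00) & 1\le i\le t & M\val(y)-i-|w|\\
(\Lambda_i,10) & s<i\le t & M2^m+i-|y|
\end{array}
\]
For $x\in\{0,1\}^V$, with $w=x|_W$, define
\[
f'(x,y)=f(x)+M\val(y)+\sum_\eta\mathbf 1[x|_H=\eta]\,\bigl(\lambda_\eta(w,y)-f(\eta,w,0)-M\val(y)\bigr).
\]
The sum is over the modes in the table, and the argument 0 assigns zero to $V\setminus(H\cup W)$.
By (b) each bracket is affine in $(w,y)$, so the new terms split into constraints with the stated scopes.
By (a) no state of $P$ has a mode from the table, so $f'=f+M\val(y)$ on $P\times\{0,1\}^Y$.
At a state with a listed mode $\eta$ that is zero outside $H\cup W\cup Y$, we have $f'=\lambda_\eta$.

The new ascent starts at $[\Gamma',00]$.
It passes through the modes $(\Lambda_t,00),\dots,(\Lambda_1,00)$, with fitnesses $-t,\dots,-1$, and arrives at the start of $P$ with $\val(y)=0$.
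Whenever it is at the start of $P$ with $\val(y)=c$, it follows $P$, with $f'-Mc\in[0,1]$.
If $c<2^m-1$, it then proceeds as follows.
\begin{enumerate}
\item Pass through $(\Lambda_1,10),\dots,(\Lambda_s,10)$, then set variables of $W$ to 1 until $\val(w)=c$.
Here $f'-Mc\in[2,\,1+s+m]$.
\item Change the phase to $11$, then set the variables of $Y$ to 0.
Here $f'-Mc\in[M/3-m,\,M/3]$.
\item Change the phase to $01$, then set variables of $Y$ to 1 until $\val(y)=c+1$.
Here $f'-Mc\in[M/2,\,M/2+m]$.
\item Change the phase to $00$, set the variables of $W$ to 0, then pass through $(\Lambda_{s-1},00),\dots,(\Lambda_1,00)$.
Here $f'-Mc\in[M-s-m,\,M-1]$.
\end{enumerate}
The table shows that the fitness increases within each item, and the four intervals are disjoint and in increasing order.
One more flip reaches the start of $P$ with $\val(y)=c+1$ and fitness at least $M(c+1)$.

After following $P$ with $c=2^m-1$, the ascent instead passes through $(\Lambda_1,10),\dots,(\Lambda_t,10)$ with $w=0$, and then sets the variables of $Y$ to 0.
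The step from $\Lambda_s$ to $\Lambda_{s+1}$ gains $M-m$, and each of the others gains at least 1.
The final state is $[\Gamma',10]$.
\end{proof}

\subsection{Stage 2: One address variable for each digit}

Taking the two previous digits as workspace lets the digits grow geometrically.
We can then afford a private address variable for each one.

\begin{prop}
\label{prop:six}
There are landscapes on $n$ Boolean variables, of arity at most 5 and pathwidth at most 6, that have an ascent of length $\Omega(2^n/n^{1.45})$.
\end{prop}

\begin{proof}
Let $n$ be large, let $\varphi$ be the golden ratio, and put $L=\lceil\log_\varphi n\rceil$ and $E=\emptyset$.
Begin with the phase variables, variables $z_0,\dots,z_L$, and two singletons $Y_{-1},Y_0$.
Take the value of the first phase variable as the fitness.
The step from $[\{z_0\},00]$ to $[\{z_0\},10]$ gives a counter of coverage $2^{-L-4}=\Omega(n^{-1.45})$.

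For $j=1,2,\dots$ apply Lemma~\ref{lem:extend} with $\Gamma=\{z_{j-1}\}$, $\Gamma'=\{z_j\}$, $W=Y_{j-2}\cup Y_{j-1}$, and a new group $Y_j$ of size $|W|$.
Condition (a) holds because $z_j$ has so far always been 0.
Condition (b) holds because no scope contains two variables from the groups.
Since $|Y_j|\ge\varphi^j$, we reach $n$ variables by $j=L$, shortening the last group if necessary.

For each $j$ in turn, and each $v\in Y_j$, form a bag from $v$, the phase variables, and those of $z_{j-1},\dots,z_{j+2}$ that exist.
With singleton bags for any remaining isolated variables, this is a path decomposition of width at most 6.
\end{proof}

\subsection{Stage 3: Borrowing the addresses}

The loss of coverage in Stage 2 is due to the variables $z_j$, which are almost always 0.
We now borrow these too.
A variable can serve both in a low digit and in an address, provided that its meaning as an address is conditional on other variables being on.
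Those variables can be borrowed in the same way, which leads to a tree of addresses.

\paragraph{The address tree.}
Fix integers $e,b,h\ge1$, a gate $E$ of size $e$, and disjoint groups $Y_j$ of size $5(j+4)$ for $j\ge b-3$.
We build an ordered tree whose leaves are numbered $b,b+1,\dots$ from left to right.
The root has \emph{rank} $h$, and the nodes of rank 0 are the leaves.
A node of rank $i+1$ whose first leaf is $j$ has $5(j+1)$ children.
They come in $j+1$ batches, each consisting of four leaves followed by a node of rank $i$.
We label these children bijectively with the variables of $Y_{j-3}$.

The first leaf of an internal node is one of its children, so different internal nodes use different groups, and no label is repeated.
We count a node among its own ancestors.
The address $\Gamma_j$ is the set of labels of the ancestors of leaf $j$.
Note that
\begin{equation}
\label{eq:old}
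\Gamma_j\subseteq Y_{b-3}\cup\dots\cup Y_{j-3}.
\end{equation}

A node of rank $i$ with first leaf $j$ has last leaf at least $A_i(j)-1$.
This is clear for $i=0$.
For rank $i+1$, by induction each of the $j+1$ batches takes the next unused number from $j'$ to at least $A_i(j')$.
Hence the last leaf of the tree is at least $A_h(b)-1$.

\paragraph{The initial counter.}
Let $V_b$ consist of $E$, the phase variables and $Y_{b-3},\dots,Y_b$, so that $|V_b|=e+20b+52$.
Let the \emph{core} $C$ be either all of $V_b$, or just the gate and phase variables.
List $C$ with the gate variables first, followed by the phase variables.

The reflected Gray code on $C$ is a cycle.
The words whose gate part is $10\cdots0$ come last in it, and their remaining part runs from $10\cdots0$ to $00\cdots0$.
Follow the cycle from the last of these words round to the first of them.
Now complement all gate variables but the first, and also the single variable of $\Gamma_b$ if it is in $C$.
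Holding any variables outside $C$ fixed, we obtain a path $P_b$ from $[\Gamma_b,00]$ to $[\Gamma_b,10]$.
Its interior passes through exactly those assignments to $C$ in which $E$ is not on.

One constraint with scope $C$ makes $P_b$ an ascent.
When $E$ is not on, its value is the number of steps taken along $P_b$.
When $E$ is on, its value is $2^{|C|}$ times the first phase variable.
The coverage is at least $1-2^{-e}$ if $C=V_b$, and at least $2^{-|V_b|}$ in either case.

\paragraph{Adding the digits.}
For each leaf $j>b$ in turn, apply Lemma~\ref{lem:extend} with
\[
\Gamma=\Gamma_{j-1},\qquad \Gamma'=\Gamma_j,\qquad W=Y_{j-2}\cup Y_{j-1},\qquad Y=Y_j .
\]
For $z$ we take the label of the highest ancestor $u$ of leaf $j$ that is not an ancestor of leaf $j-1$.
Write $H_j$ for the set $H$ of this application, and $P_j$ for the resulting ascent on $V_j=V_{j-1}\cup Y_j$.
Let $H_b$ consist of $E\cup\Gamma_b$ and the phase variables.

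\begin{lem}
\label{lem:valid}
Each of these applications satisfies the hypotheses of Lemma~\ref{lem:extend}.
\end{lem}

\begin{proof}
The label of leaf $j-1$ is not in $\Gamma_j$, and $|W|=5(2j+5)\ge|Y_j|$.
By \eqref{eq:old}, $\Gamma_j\subseteq V_{j-1}$, and $W$ is disjoint from $H_i$ for all $i\le j$.
So every constraint added so far involves at most one variable of $W$.
The initial constraint ignores $W$ when $E$ is on.
This gives (b).

For (a), note that $(\Gamma_{j-1}\cap\Gamma_j)\cup\{z\}$ is the set of labels of the ancestors of $u$, and that the first leaf of $u$ is $j$.
Take a state $x$ of $P_{j-1}$ in which $E$ is on.
Either $x|_{V_b}$ is an endpoint of $P_b$, or, for some $i$, the state $x|_{V_i}$ lies on $P_i$ but not in $P_{i-1}\times\{0,1\}^{Y_i}$.
In both cases there is a leaf $i<j$ such that $x|_{V_i}$ is zero outside $H_i\cup Y_{i-2}\cup Y_{i-1}\cup Y_i$.

Let $u'$ be the highest ancestor of $u$ that is not an ancestor of leaf $i$.
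The parent of $u'$ has first leaf at most $i$, so the label of $u'$ lies in $Y_{b-3}\cup\dots\cup Y_{i-3}$.
All leaves of $u'$ are greater than $i$, so this label is not in $H_i$.
It therefore has value 0 in $x$, which proves (a).
\end{proof}

\subsection{The constraint graph}

The four leaves that open each batch ensure that the variables used as labels are tied to few other variables.

\begin{lem}
\label{lem:width}
The landscape of Stage 3 has pathwidth at most $|C|+20h$.
\end{lem}

\begin{proof}
For a leaf $j$, let $D_j$ contain the label of each node $u$ such that $u$, or one of the next four siblings of $u$, is an ancestor of $j$.
For other integers $j$ let $D_j=\emptyset$.
The tree has depth $h$, so $|D_j|\le5h$.
Each label lies in $D_j$ for an interval of values of $j$.
Put
\[
X_j=C\cup D_{j-1}\cup D_j\cup D_{j+1}\cup D_{j+2}.
\]
For $j=b-3,b-2,\dots$ list the bag $X_j$, followed by a bag $X_j\cup\{v\}$ for each $v\in Y_j$ that is not a label.
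Every variable occurs in consecutive bags, and every bag has size at most $|C|+20h+1$.

It remains to cover the scopes $H_i\cup\{v\}$, where $v\in Y_j$, $i\in\{j,j+1,j+2\}$ and $i>b$.
If $v$ is not a label then $X_j\cup\{v\}$ does so.
Otherwise $v$ labels a child $c$ of a node $u$ whose first leaf is $j+3$.
Since $j+3>b$, the node $u$ is not the root, and the leaves $j-1,\dots,j+2$ are the four siblings before it.
Their addresses consist of their own labels and labels of ancestors of $u$.
So $H_i\cup\{v\}\subseteq X_l$ for any leaf $l$ that has $c$ as an ancestor.
\end{proof}

\begin{thm}
\label{thm:upper}
For all integers $n,e\ge1$ and $r\ge2$, there are landscapes on $n$ Boolean variables with
\begin{enumerate}
\item[(i)] pathwidth at most $20\alpha(n)+e+72$ and an ascent of coverage at least $1-2^{-e}$;
\item[(ii)] pathwidth at most $20\alpha(n,r)+153$ and an ascent of coverage at least $1/r$.
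\end{enumerate}
\end{thm}

\begin{proof}
The complete construction has at least $A_h(b)$ variables.
By stopping early and shortening the last group, we obtain any number of variables from $|V_b|$ to $A_h(b)$.
The coverage is at least that of $P_b$, and the bound of Lemma~\ref{lem:width} still applies.

For (i), take $b=1$, $h=\alpha(n)$ and $C=V_b$, so that $|C|=e+72$.
If $n<|V_b|$, use the Gray code instead.

For (ii), take $e=1$ and $h=\alpha(n,r)+4$.
If $r<2^{73}$, let $b=1$ and $C=V_b$.
Otherwise let $b=\lfloor(\log_2r-53)/20\rfloor$ and use the smaller core.
In both cases $|C|\le73$ and $P_b$ has coverage at least $1/r$.
If $n<|V_b|$, the Gray code suffices in the first case and a single state in the second.
Since $A_3(b)\ge A_2(A_2(b))\ge2^{4b+3}\ge20b+73$, we have $r<2^{20b+73}\le A_3(A_3(b))\le A_4(b)$.
Therefore
\[
n\le A_{h-1}(r)\le A_{h-1}(A_{h-1}(b))\le A_h(b),
\]
and the pathwidth is at most $73+20h$.
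\end{proof}

\section{Lower bounds on the treewidth}
\label{sec:lower}

In our construction, each digit is incremented in modes that the ascent seldom enters, and the higher the digit, the rarer its modes.
We show that this feature cannot be avoided: an ascent of large coverage needs rare partial assignments of bounded size at every scale of rarity.
On the other hand, the number of consecutive scales that any set of states can supply is bounded by an Ackermann function.

Fix a landscape of treewidth at most $k$, and an ascent in it.
Put $\kappa=k+1$ and $d=5\kappa$.
Take a tree decomposition with bags of size at most $\kappa$, and let $G$ be the graph that joins two variables whenever they share a bag.
This graph contains the constraint graph and is chordal.
Its cliques have size at most $\kappa$, and each of its non-empty induced subgraphs has a vertex of degree at most $k$.
From now on adjacency refers to $G$, and probabilities refer to a uniformly random state.

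\subsection{Rare patterns}

A \emph{pattern} is an assignment to at most $d$ variables.
The \emph{mass} of a set of states is the number of its members that lie on the ascent, divided by $2^n$.
It is thus at most the probability of the set.
The mass of a pattern is the mass of the set of states that match it.
A pattern is \emph{$N$-rare} if its mass is less than $1/N$, and \emph{$N$-common} otherwise.
Let $\rho(N)$ be the mass of the set of states that match some $N$-rare pattern, and put $F(N)=4^{N^N}$.

The first lemma finds a scale at which the rare patterns, even taken together, are negligible.

\begin{lem}
\label{lem:gap}
For every integer $N_0\ge4^d$ there is an integer $N$ with $N_0\le N\le A_{2d+5}(N_0)$ and $\rho(N)\le1/F(N)$.
\end{lem}

\subsection{Mobile pieces}

For this subsection fix an integer $N\ge4^d$, to which the words rare and common refer, and a real number $R>0$.
For $B\subseteq V$, let $\partial B$ be the set of variables outside $B$ that have a neighbour in $B$.
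Two sets of variables are \emph{separate} if they are disjoint and no edge joins them.

\begin{defn}
A \emph{piece} is a set $B\subseteq V$ with $|\partial B|\le d$.
An assignment $y$ to $B$ is \emph{mobile} if $g_v(y,\beta)\le R$ for some $v\in B$ and some common pattern $\beta\in\{0,1\}^{\partial B}$.
Let $p(B)$ be the fraction of the assignments to $B$ that are mobile.
For $U\subseteq V$, let $\nu(U)$ be the maximum of $\sum p(B)$ over all families of pairwise separate pieces contained in $U$.
\end{defn}

Different stretches of the ascent may use quite different variables.
The next lemma allows us to replace them by a single family of pieces.

\begin{lem}
\label{lem:mobile}
Suppose that each state $x$ is given a set $S(x)\subseteq V$ such that $x|_B$ is mobile for every piece $B$ that meets $S(x)$.
If $\Pr[\,|S(x)|>N^N]\ge N^{-2}$, then $\nu(V)>N^{5d+6}$.
\end{lem}

From such a family we obtain many variables whose gains cannot be lowered without a large step or a rare pattern.
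They play the part of the sets $J(x)$ in Proposition~\ref{prop:degree}.

\begin{lem}
\label{lem:tight}
If $\nu(V)>N^{5d+6}$, then there are a common pattern $K$ and, for each state $x$, an independent set $J(x)$ such that
\begin{enumerate}
\item[(i)] flipping a variable of $J(x)$ does not change $J(x)$;
\item[(ii)] $g_v(x)\le R$ for all $v\in J(x)$;
\item[(iii)] if a sequence of flips, each of gain at most $R$, leads from $x$ to $x'$, and none of its states matches a rare pattern, then $g_v(x')\ge g_v(x)$ for all $v\in J(x)$;
\item[(iv)] $\Pr[\,x\text{ matches }K\text{ and }|J(x)|<N\,]\le N^{-2}$.
\end{enumerate}
\end{lem}

Lemmas~\ref{lem:gap}, \ref{lem:mobile} and~\ref{lem:tight} are proved in Appendix~\ref{app}.

\subsection{Long ascents need rare patterns}

\begin{prop}
\label{prop:rare}
Let $N\ge4^d$ be an integer.
If the ascent has coverage at least $1/N$ and $\rho(N)\le1/F(N)$, then $2^n<F(N)$.
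\end{prop}

\begin{proof}
Put $T=2^{N^N}$, so that $F(N)=T^2$, and suppose that $2^n\ge T^2$.
Write the ascent as $x^0,x^1,\dots$.
Call $x^i$ \emph{clean} if $x^{i+T}$ exists and none of $x^i,\dots,x^{i+T}$ matches an $N$-rare pattern.
The states that are not clean have mass at most $T/2^n+(T+1)\rho(N)\le3/T\le N^{-2}$.

The \emph{rise} of a clean state $x^i$ is $f(x^{i+T})-f(x^i)$.
Choose $\lceil2^n/N^2\rceil$ clean states of least rise and call them \emph{slow}.
This is possible because the clean states have mass at least $N^{-1}-N^{-2}$.
The slow states have mass between $N^{-2}$ and $2N^{-2}$.
Let $R$ be their largest rise.
Call the other clean states \emph{fast}; each has rise at least $R$.

For a slow state $x$, let $S(x)$ be the set of variables flipped in the next $T$ steps.
For all other states let $S(x)=\emptyset$.
These $T$ steps involve $T+1$ distinct states, so $|S(x)|>N^N$ when $x$ is slow.
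If $S(x)$ meets a piece $B$, consider the first of these steps to flip a variable of $B$.
It has gain at most $R$, and it starts from a state that agrees with $x$ on $B$ and has a common pattern on $\partial B$.
So $x|_B$ is mobile.
Lemmas~\ref{lem:mobile} and~\ref{lem:tight} now give a common pattern $K$ and sets $J(x)$.

By (i), the states are partitioned into subcubes, the one containing $x$ having free set $J(x)$.
Let $Q$ be such a subcube, of dimension $t\ge N$.
By (ii), the values of $f$ on $Q$ are covered by $t+1$ half-open intervals of length $R$.
Let $Z$ be the set of fast states of $Q$ whose fitness lies in a given one of these intervals.
The first state of $Z$ has rise at least $R$, so the last is reached fewer than $T$ steps later.
On the way, every step gains less than $R$ and no state matches a rare pattern.
By (iii) and Lemma~\ref{lem:chain}, $|Z|\le t+1$.
Hence the fast states with $|J(x)|\ge N$ have mass at most $\max_{t\ge N}(t+1)^22^{-t}\le N^{-2}$.

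A state of the ascent that matches $K$ is not clean, or is slow, or is fast with $|J(x)|\ge N$, or is counted in (iv).
So $K$ has mass at most $5N^{-2}<1/N$, although it is common.
\end{proof}

Combining the two halves of the paper gives our main result.

\begin{thm}
\label{thm:main}
Let $r\ge2$ be an integer.
If a landscape of treewidth at most $k$ on $n$ Boolean variables has an ascent of coverage at least $1/r$, then $n\le A_{10k+16}(r)$.
Consequently
\[
\frac{\alpha(n,r)-16}{10}\ \le\ k(n,r)\ \le\ 20\,\alpha(n,r)+153 ,
\]
and the same bounds hold with pathwidth in place of treewidth.
\end{thm}

\begin{proof}
Put $j=2d+5=10k+15$ and $N_0=\max(r,4^d)$.
An easy induction gives $A_j(1)\ge2^j$, so $N_0\le A_j(r)$.
Take $N\le A_j(N_0)$ from Lemma~\ref{lem:gap}.
Proposition~\ref{prop:rare} gives $n<2N^N\le A_3(N)$.
Therefore $n\le A_j^{(3)}(r)\le A_{j+1}(r)$.
The upper bound on $k(n,r)$ is Theorem~\ref{thm:upper}(ii).
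\end{proof}

For fixed $r$ we have $\alpha(n,r)=\alpha(n)-O(1)$, because $A_i(r)\le A_{i+1}(1)$ as soon as $A_i(1)\ge r$.
With Theorem~\ref{thm:upper}(i), this shows that the least treewidth for any fixed coverage strictly between 0 and 1 is $\Theta(\alpha(n))$.
Taking $r=\log^*n$ for $n\ge3$ gives $\alpha(n,r)\le3$, so pathwidth 213 already allows an ascent through $2^n/\log^*n$ states.

\section{Conclusion and Discussion}

The treewidth needed for an almost exhaustive ascent depends sharply on what is meant by almost.
To visit every state requires treewidth $n-1$.
To visit 99\% of them, or 1\%, requires treewidth $\Theta(\alpha(n))$.
To visit an inverse polynomial fraction, treewidth 6 is enough.
We have not optimised the constants, and we have not determined the least treewidth that allows inverse polynomial coverage.
The arity in Theorem~\ref{thm:upper} grows with the width, and we do not know whether binary constraints can achieve constant coverage at treewidth $O(\alpha(n))$.

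For a local search that may take any improving flip, bounded treewidth does therefore guarantee a saving over exhaustive search, but the saving can be as small as a factor of $\log^*n$.
Bounded degree guarantees an exponential saving.
In biological terms, limiting the number of genes with which each gene interacts confines an adaptive walk to an exponentially small share of the genotypes, while limiting the treewidth of the interactions does not.
Our landscapes are finely tuned, and their long ascents rely on an adversarial choice of step.
They show the limits of guarantees that hold for every rule of local search, and are not evidence that greedy or random search behaves in the same way.

\appendix
\section{Proofs of Lemmas}
\label{app}

The first proof combines the greedy argument of the Erd\H{o}s--Rado sunflower lemma~\cite{ER} with the usual Ackermann bound for lexicographically decreasing sequences of controlled growth (see, for example,~\cite{FFSS}).

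\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We maintain an integer $N$ and a family $\mathcal F$ of at most $N$ patterns, such that every $N$-rare pattern equals or extends a member of $\mathcal F$.
Initially $N=N_0$ and $\mathcal F$ contains only the empty pattern.
Put $M=NF(N)$.
If every member of $\mathcal F$ has mass at most $1/M$, then $\rho(N)\le1/F(N)$ and we stop.

Otherwise we perform a \emph{round}.
Choose $K\in\mathcal F$ of mass greater than $1/M$, and put $\ell=2^dM$ and $N'=M^4$.
The pattern $K$ is not itself $N'$-rare.
Take a maximal collection of $N'$-rare extensions of $K$ whose sets of additional variables are pairwise disjoint.
This collection has fewer than $\ell$ members.
Indeed, given $\ell$ of them, a random state matches $K$ but none of them with probability at most $(1-2^{-d})^\ell$.
The mass of $K$ would then be at most
\[
\ell/N'+(1-2^{-d})^\ell\le M^{-2}+\exp(-M)\le1/M .
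\]
So the collection uses at most $d\ell$ additional variables, and every $N'$-rare extension of $K$ assigns one of them.
Replace $K$ in $\mathcal F$ by all its extensions by one of these variables, and replace $N$ by $N'$.
(If $K$ assigns $d$ variables then the collection is empty, and $K$ is simply deleted.)
Every $N'$-rare pattern is $N$-rare, and $N+2d\ell\le N'$, so our conditions are maintained.
Also
\[
N<N'\le2^{9N^N}\le2^{2^{2^N}}\le A_3(N).
\]

We claim that, for $0\le i\le d+1$, a run of consecutive rounds that starts at $N$, and replaces only patterns with more than $d-i$ variables, ends at a value of at most $A_{2i+3}(N)$.
For $i=0$ the run is empty.
For the inductive step, consider a run that replaces only patterns with at least $d-i$ variables.
It creates no pattern with exactly $d-i$ variables, so at most $N$ of its rounds replace one.
These rounds cut it into at most $N+1$ runs to which the hypothesis applies.
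Its final value is therefore at most
\[
A_{2i+3}^{(2N+1)}(N)\le A_{2i+4}(A_{2i+4}(N))\le A_{2i+5}(N).
\]
Taking $i=d+1$ shows that $N$ never exceeds $A_{2d+5}(N_0)$.
Since each round increases $N$, the process stops.
\end{proof}

For Lemma~\ref{lem:mobile} we use balanced separators in the manner of Robertson and Seymour~\cite{RS}.
Call $U\subseteq V$ a \emph{cell} if $|\partial U|\le4\kappa$.
Every cell is a piece.
The function $\nu$ is monotone, is superadditive on separate sets, and satisfies $p(B)\le\nu(B)$ for every piece $B$.

\begin{lem}
\label{lem:split}
For every cell $U$ there is a set $X$ of at most $2\kappa$ variables such that each component $U'$ of $G[U\setminus X]$ is a cell with $\nu(U')\le\nu(U)/2$.
\end{lem}

\begin{proof}
Let $\omega$ be a non-negative monotone function on subsets of $V$ that is superadditive on separate sets.
There is a bag whose removal leaves only components $D$ with $\omega(D)\le\omega(V)/2$.
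Otherwise each node of the decomposition tree points along an edge towards a component that violates this inequality, and some edge is used in both directions.
The two components concerned occur only in bags on opposite sides of that edge.
They are therefore separate, contradicting superadditivity.

Let $X$ be the union of such bags for $\omega(D)=\nu(D\cap U)$ and for $\omega(D)=|D\cap\partial U|$.
The first bag ensures that $\nu(U')\le\nu(U)/2$.
A variable of $\partial U'\setminus X$ lies in $\partial U$, and lies in the same component as $U'$ when the second bag is removed.
So $|\partial U'|\le2\kappa+|\partial U|/2\le4\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mobile}]
The random set $S=S(x)$ meets a piece $B$ with probability at most $p(B)$.
It meets both of two disjoint pieces $B,B'$ with probability at most $p(B)p(B')$, since $x|_B$ and $x|_{B'}$ are independent.
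We first prove, by induction on the size of a cell $U$, that
\begin{equation}
\label{eq:pair}
\Pr[\,S\text{ contains two non-adjacent variables of }U\,]\le5\kappa\,\nu(U)^2 .
\end{equation}
If $\nu(U)=0$ then $S$ never meets $U$.
Otherwise take $X$ from Lemma~\ref{lem:split}.
The components $U_i$ of $G[U\setminus X]$ are smaller cells, with $\sum\nu(U_i)\le\nu(U)$ and $\sum\nu(U_i)^2\le\nu(U)^2/2$.
There are three ways for the event to occur.
\begin{itemize}
\item The two variables lie in the same $U_i$.
By induction this has probability at most $5\kappa\,\nu(U)^2/2$.
\item They lie in different components.
This has probability at most $\sum_{i<j}p(U_i)p(U_j)\le\nu(U)^2/2$.
\item One of them is some $v\in X\cap U$.
The other then lies in a component $D$ of the graph obtained from $G$ by deleting $v$ and its neighbours.
Every variable of $\partial D$ is a neighbour of $v$.
So $\partial D$ is a clique: a shortest path through $D$ between two non-adjacent members would form, with $v$, a chordless cycle of length at least four.
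The sets $D\cap U$ and $U\setminus(D\cup\partial D)$ have their boundaries in $\partial D\cup\partial U$, so they are disjoint pieces, and $S$ meets both.
For a given $v$ the pieces $D\cap U$ are pairwise separate, so the probability is at most $\sum_Dp(D\cap U)\,\nu(U)\le\nu(U)^2$.
There are at most $2\kappa$ choices of $v$.
\end{itemize}
Since $5\kappa/2+1/2+2\kappa\le5\kappa$, this proves \eqref{eq:pair}.

Now suppose that $\nu(V)\le\nu_0$, where $\nu_0=N^{5d+6}$, and put $\theta=1/(\nu_0N^3)$.
Starting from the cell $V$, use Lemma~\ref{lem:split} to split cells with $\nu>\theta$ until none remains.
A cell $U$ gives rise to at most $2(\nu(U)/\theta)^2$ splits.
This follows by induction, because when $\nu(U)>\theta$ we have
\[
1+\sum_i2(\nu(U_i)/\theta)^2\le1+(\nu(U)/\theta)^2\le2(\nu(U)/\theta)^2 .
\]
So at most $4\kappa\nu_0^4N^6$ variables lie outside the final cells.

The final cells are pairwise separate, so their values of $\nu$ sum to at most $\nu_0$.
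By \eqref{eq:pair}, the probability that one of them contains two non-adjacent variables of $S$ is at most $5\kappa\theta\nu_0=dN^{-3}$.
By Markov's inequality, the probability that $S$ meets more than $\nu_0N^3$ of them is at most $N^{-3}$.
If neither happens then $S$ meets each final cell in a clique, and
\[
|S|\le4\kappa\nu_0^4N^6+\kappa\nu_0N^3\le N^{20d+31}\le N^N,
\]
since $d\ge5$ and $N\ge4^d$.
Thus $\Pr[\,|S|>N^N]\le(d+1)N^{-3}<N^{-2}$, contrary to the hypothesis.
\end{proof}

In the last proof, the choice of $K$ is the standard way of passing to a spread subfamily, as in~\cite{ALWZ}.

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Take a family $\mathcal B$ of pairwise separate pieces, each with $p(B)>0$, such that $\sum_{B\in\mathcal B}p(B)>N^{5d+6}$.

\emph{Within one piece.}
Fix $B\in\mathcal B$, and let $\beta$ range over the common patterns in $\{0,1\}^{\partial B}$.
We partition $\{0,1\}^B$ into subcubes, starting from the whole cube.
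Whenever a subcube $Q$ has a free variable $v$ with $g_v(y,\beta)>R$ for all $y\in Q$ and all $\beta$, we split $Q$ by fixing $v$.
At the end, each subcube $Q$ has two properties:
\begin{enumerate}
\item[(A)] each fixed variable $v$ has $g_v(y,\beta)>R$ for all $y\in Q$ and all $\beta$;
\item[(B)] each free variable $v$ has $g_v(y,\beta)\le R$ for some $y\in Q$ and some $\beta$.
\end{enumerate}
By (A), every mobile assignment lies in a subcube that has a free variable.
In each subcube $Q$ that has one, choose a free variable $v_Q$ with at most $k$ free neighbours.
Choose $y_Q\in Q$ and a common $\beta_Q$ to minimise $g_{v_Q}(y_Q,\beta_Q)$.
Call $y\in Q$ \emph{primed} if it agrees with $y_Q$ on the free neighbours of $v_Q$.
At least a fraction $2^{-k}$ of $Q$ is primed.

There are at most $2^d$ possible values of $\beta_Q$.
We can therefore choose a common pattern $\beta_B$ such that the set $\Pi_B$ of primed assignments in subcubes with $\beta_Q=\beta_B$ has probability
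\[
q_B\ge2^{-k-d}p(B)\ge p(B)/N .
\]

\emph{The sets $J(x)$.}
Say that $B$ is \emph{active} in $x$ if $x|_B\in\Pi_B$ and $x$ matches $\beta_B$.
Let $J(x)$ contain, for each active $B$, the variable $v_Q$ of the subcube $Q$ that contains $x|_B$.
The pieces are separate, so $J(x)$ is independent.
Flipping $v_Q$ keeps $x|_B$ primed and in $Q$, and changes no other piece of $\mathcal B$ and no boundary of one.
This gives (i).
For an active $B$ we have $g_{v_Q}(x)=g_{v_Q}(y_Q,\beta_Q)$, so (ii) follows from (B).
By (A), a sequence of flips as in (iii) keeps the assignment to $B$ inside $Q$.
Its last state has a common pattern on $\partial B$, so (iii) follows from the minimality of $g_{v_Q}(y_Q,\beta_Q)$.

\emph{The pattern $K$.}
For a partial assignment $K$ to $|K|$ variables, let $\omega(K)$ be the sum of $q_B$ over those $B$ for which $\beta_B$ equals or extends $K$.
Then $\omega(\emptyset)\ge N^{5d+5}$.
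Choose $K$ maximal subject to $\omega(K)\ge\omega(\emptyset)N^{-5|K|}$, and write $\omega=\omega(K)$.
Since $\omega>0$, this $K$ is a restriction of some $\beta_B$.
It is therefore a common pattern, and it assigns no variable of any piece of $\mathcal B$.
Moreover $\omega\ge N^5$, and $\omega(K')\le\omega/N^5$ for every extension $K'$ of $K$ by one variable.

Condition on $x$ matching $K$.
Let $\xi$ be the number of active pieces among those that contribute to $\omega$.
Then $\xi\le|J(x)|$ and $\mathbb E\xi\ge2^{-d}\omega\ge2N$.
Consider two different pieces $B,B'$ that contribute to $\omega$.
Unless $\beta_B$ and $\beta_{B'}$ give the same value to some variable outside $K$, the events that $B$ and $B'$ are active are either independent or exclusive.
In the remaining case their covariance is at most $q_Bq_{B'}$.
For a given $B$, the pieces $B'$ in this case have $\sum q_{B'}\le d\omega/N^5$.
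Hence
\[
\operatorname{Var}\xi\le\omega+d\omega^2/N^5\le(d+1)\omega^2/N^5 .
\]
By Chebyshev's inequality, the conditional probability that $\xi<N$ is at most $4\operatorname{Var}\xi/(\mathbb E\xi)^2\le4(d+1)4^d/N^5\le N^{-2}$.
This gives (iv).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Annals of Mathematics}, 194:795--815, 2021.

\bibitem{BB}
U.~Bertel\`e and F.~Brioschi.
On non-serial dynamic programming.
\emph{Journal of Combinatorial Theory, Series A}, 14:137--148, 1973.

\bibitem{Bose}
P.~Bose, P.~Carmi, D.~Jansens, A.~Maheshwari, P.~Morin and M.~Smid.
Improved methods for generating quasi-Gray codes.
arXiv:1010.0905, 2010.

\bibitem{CDKS}
D.~Chakraborty, D.~Das, M.~Kouck\'y and N.~Saurabh.
Optimal quasi-Gray codes: the alphabet matters.
arXiv:1712.01834, 2017.

\bibitem{CCKW}
D.~A. Cohen, M.~C. Cooper, A.~Kaznatcheev and M.~Wallace.
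Steepest ascent can be exponential in bounded treewidth problems.
\emph{Operations Research Letters}, 48:217--224, 2020.

\bibitem{CJKMV}
D.~A. Cohen, P.~G. Jeavons, A.~Kaznatcheev, M.~van Marle and S.~Vazquez Alferez.
Binary constraints on one additional variable can create exponential ascents for local search.
arXiv:2605.12425, 2026.

\bibitem{CLRS}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest and C.~Stein.
\emph{Introduction to Algorithms}, third edition.
MIT Press, 2009.

\bibitem{ER}
P.~Erd\H{o}s and R.~Rado.
Intersection theorems for systems of sets.
\emph{Journal of the London Mathematical Society}, 35:85--90, 1960.

\bibitem{FFSS}
D.~Figueira, S.~Figueira, S.~Schmitz and P.~Schnoebelen.
Ackermannian and primitive-recursive bounds with Dickson's lemma.
In \emph{Logic in Computer Science (LICS)}, 2011.

\bibitem{HGD}
J.~Horn, D.~E. Goldberg and K.~Deb.
Long path problems.
In \emph{Parallel Problem Solving from Nature III}, 1994.

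\bibitem{K19}
A.~Kaznatcheev.
Computational complexity as an ultimate constraint on evolution.
\emph{Genetics}, 212:245--265, 2019.

\bibitem{K26}
A.~Kaznatcheev.
Vertex cover number of valued constraints is a structural parameter for efficient local search.
arXiv:2608.06502, 2026.

\bibitem{KCJ}
A.~Kaznatcheev, D.~A. Cohen and P.~G. Jeavons.
Representing fitness landscapes by valued constraints to understand the complexity of local search.
\emph{Journal of Artificial Intelligence Research}, 69:1077--1102, 2020.

\bibitem{KVA}
A.~Kaznatcheev and S.~Vazquez Alferez.
Greed is slow on sparse graphs of oriented valued constraints.
In \emph{Principles and Practice of Constraint Programming (CP)}, 18:1--18:13, 2025.

\bibitem{KV}
A.~Kaznatcheev and W.~Volgering.
All ascents exponential from valued constraint graphs of pathwidth three.
arXiv:2601.16156, 2026.

\bibitem{KM}
V.~Klee and G.~J. Minty.
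How good is the simplex algorithm?
In \emph{Inequalities III}, 159--175. Academic Press, 1972.

\bibitem{vM}
M.~van Marle.
\emph{Complexity of Greedy Local Search for Constraint Satisfaction}.
Master's thesis, Utrecht University, 2025.

\bibitem{Raskin}
M.~Raskin.
A linear lower bound for incrementing a space-optimal integer representation in the bit-probe model.
arXiv:1607.00242, 2016.

\bibitem{RS}
N.~Robertson and P.~D. Seymour.
Graph minors. II. Algorithmic aspects of tree-width.
\emph{Journal of Algorithms}, 7:309--322, 1986.

\bibitem{Wright}
S.~Wright.
The roles of mutation, inbreeding, crossbreeding, and selection in evolution.
In \emph{Proceedings of the Sixth International Congress of Genetics}, 1932.

\end{thebibliography}

\end{document}
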